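\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\StackMST}{\textsc{StackMST}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{The Stackelberg Minimum Spanning Tree Game and\\ the Independence Number of the Leader's Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Stackelberg Minimum Spanning Tree game, a leader prices the blue edges of a graph whose red edges have fixed costs, and a follower buys a minimum spanning tree. The leader can never earn more than the \emph{surplus}, the amount the follower would save if the blue edges were free. We ask what share of the surplus a given blue graph is sure to earn, whatever the red edges and their costs.

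We show that the answer is governed by the independence number $\alpha$. For every blue graph without isolated vertices, the worst ratio of surplus to optimal revenue lies between $\frac12\log_2\alpha$ and $1+\log_2\alpha$, and it is at most $(1+o(1))\ln\alpha$ as $\alpha\to\infty$. We determine it exactly when some vertex is adjacent to all others. The upper bounds are achieved in polynomial time, and the same general bounds hold for the integrality gap of the linear program of Cardinal et al. For $\alpha=2$ we prove APX-hardness and give a $(3/2+\varepsilon)$-approximation. This improves the ratio $7/4+\varepsilon$ known for the special case in which the blue graph is the complement of a red tree.
\end{abstract}

\section{Introduction}

Imagine that you own a network, and that a client who needs a spanning tree can buy links both from you and from your rivals. Your network has a definite value to this client, namely what the client would save if you gave your links away. You could collect that amount by selling the network in one piece. If you must post a separate price for each link, you may collect far less, because your links compete with one another. Networks change slowly while rivals' offers change quickly, so you would like to know what share of its value your network is sure to earn, whatever the rivals do. We show that this share is determined, up to a factor of two, by the independence number of the network.

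The setting is the game \StackMST{} of Cardinal, Demaine, Fiorini, Joret, Langerman, Newman, and Weimann~\cite{C11}. An instance is a multigraph $G=(V,R\cup B)$ with \emph{red} edges $R$ and \emph{blue} edges $B$. The graph $(V,R)$ is connected, and each red edge $e$ has a cost $c(e)\ge0$. The leader assigns prices to the blue edges. The follower then buys a minimum spanning tree, preferring blue to red in case of ties, and the leader's \emph{revenue} is the total price of the blue edges bought. We write $\OPT$ for the largest possible revenue.

The \emph{surplus} $S$ is the cost of a minimum red spanning tree minus the cost of a minimum spanning tree when all blue edges are free. The follower never pays more than the first amount in total, and never pays less than the second for red edges. Hence $\OPT\le S$. We call $H=(V,B)$ the \emph{blue graph}, and define its \emph{surplus ratio} by
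\[
\rho(H)=\sup\frac{S}{\OPT},
\]
where the supremum is over all red edge sets and costs with $S>0$. Throughout, $\alpha$ is the largest number of pairwise nonadjacent vertices of $H$.

\paragraph{Related work.}
Cardinal et al.~\cite{C11} proved that \StackMST{} is APX-hard. They showed that the best uniform price (the \emph{Best-out-of-$k$} algorithm) gives a $\min\{k,1+\ln b,1+\ln W\}$-approximation, where $b=|B|$, $k$ is the number of distinct red costs, and $W$ is the largest ratio between them. Their analysis of a linear programming relaxation yields $\rho(H)\le1+\ln b$, and their integrality gap example shows that a star has $\rho=\Omega(\log b)$. Briest, Hoefer, and Krysta~\cite{BHK} and Balcan, Blum, and Mansour~\cite{BBM} proved that a uniform price earns a logarithmic share of the surplus in far more general pricing problems. Berbeglia and Joret~\cite{BJ} placed the three bounds of~\cite{C11} within assortment optimization. None of these bounds exploits the shape of the blue graph.

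Two later papers study restricted instances. Cardinal et al.~\cite{C13} showed that the problem is NP-hard when $G$ is planar and polynomial when $G$ has bounded treewidth. The closest work to ours is by Bil\`o, Gual\`a, Leucci, and Proietti~\cite{BGLP}. Among other cases, they consider instances in which the red edges form a tree and all other pairs of vertices are blue edges. For these they give a $(7/4+\varepsilon)$-approximation, a $(3/2+\varepsilon)$-approximation if the tree is a path, and an exact algorithm if there are two red costs. Such instances have $\alpha\le2$, since a tree has no triangle. We know of no earlier study of $\rho(H)$ as a parameter of $H$.

\paragraph{Our results.}
Let $\lambda$ be the piecewise linear interpolation of $\log_2$ at the powers of two:
\[
\lambda(x)=j-1+x/2^j\qquad\text{for }2^j\le x\le2^{j+1},\quad j=0,1,\dots
\]
It is increasing and concave, with $\lambda(2x)=\lambda(x)+1$ and $0\le\log_2x-\lambda(x)<0.09$.
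\begin{enumerate}
\item Every graph $H$ without isolated vertices satisfies
\begin{equation}\label{eq:main}
1+\tfrac12\lambda(\alpha)\;\le\;\rho(H)\;\le\;\min\bigl\{1+\lambda(\alpha),\ \ln\alpha+2\ln(2+\ln\alpha)+5\bigr\}.
\end{equation}
The lower bound is an equality if $H$ has a \emph{universal} vertex, that is, one adjacent to all others. The upper bound is the approximation ratio of a polynomial-time algorithm (Section~\ref{sec:alg}). Note that $\alpha\le b$, and that $\alpha$ can stay bounded while $b$ grows.
\item Among connected simple graphs with $n$ vertices and at most $m\le\binom n2$ edges, the least surplus ratio is $\frac12\log_2(n^2/m)+O(1)$. Thus a leader needs quadratically many edges to be sure of a constant share (Section~\ref{sec:alg}).
\item For fixed $\alpha$ and $\varepsilon>0$, there is a polynomial-time $(1+\frac12\lambda(\alpha)+\varepsilon)$-approximation (Section~\ref{sec:fixed}). For $\alpha\le2$ the ratio is at most $3/2+\varepsilon$, which improves the $7/4+\varepsilon$ of~\cite{BGLP} and applies to a larger class. On this larger class the problem is APX-hard (Section~\ref{sec:hard}).
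\item For every $H$ without isolated vertices, the integrality gap of the relaxation of~\cite{C11} on instances with blue graph $H$ lies between $\frac12\log_2\alpha$ and $\rho(H)$ (Section~\ref{sec:lp}).
\end{enumerate}

\section{Basic Results}\label{sec:basic}

We let the follower run Kruskal's algorithm, breaking ties first in favor of blue edges and then by a fixed order. Loops created by contractions are discarded.

An \emph{offer} is a set $F\subseteq B$ with finite prices $p(e)\ge0$ for $e\in F$; the other blue edges get price $\infty$. Its \emph{value} is $p(F)=\sum_{e\in F}p(e)$. The offer is \emph{valid} if, for each $e\in F$, every cycle of $(V,R\cup F)$ through $e$ contains a red edge of cost at least $p(e)$. In particular, $F$ is then a forest. The first lemma restates \cite[Lemma~2]{C11}.

\begin{lemma}\label{lem:valid}
The follower buys all edges of a valid offer. Conversely, under any price function, the blue edges bought form a valid offer.
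\end{lemma}
\begin{proof}
When Kruskal's algorithm examines an edge $e$ of a valid offer, it has accepted only edges of $F$ and red edges cheaper than $p(e)$. So $e$ closes no cycle. Conversely, let $T$ be the tree bought and $F$ its set of blue edges. A cycle of $(V,R\cup F)$ through $e\in F$ has a second edge between the two components of $T-e$. This edge is not in $T$, so it is red, and it costs at least $p(e)$ because $T$ is minimum.
\end{proof}

\begin{lemma}\label{lem:conn}
In polynomial time, one can contract red edges so that the blue graph becomes connected, $\alpha$ does not increase, and neither the surplus nor the revenue of any price function changes.
\end{lemma}
\begin{proof}
Let $Z$ be the set of red edges bought when all prices are $0$. An edge is accepted exactly when its ends are not connected by the edges examined before it, and at price $0$ all blue edges are examined first. Hence $Z$ is bought under every price function, including the infinite one. Contracting $Z$ therefore does not affect which other edges are bought, so revenues and surplus are unchanged. The new blue graph is connected because $(V,B\cup Z)$ is. Finally, identifying vertices cannot increase the independence number.
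\end{proof}

For the rest of this section, and in the analysis of our algorithms, we assume that $H$ is connected and $S>0$.

Run Kruskal's algorithm on the red edges alone, and call every component that appears during the run a \emph{cluster}. The clusters form a binary tree whose root is $V$ and whose leaves are the singletons. A cluster $X$ that is not a singleton is a \emph{merge}. We denote its children by $X_1,X_2$, and the cost of the edge that joined them by $c(X)$. Singletons get cost $0$. For a cluster $C\ne V$ with parent $C^+$, put $r(C)=c(C^+)$. Then $c(C)\le r(C)$, and every red edge leaving $C$ costs at least $r(C)$, since a cheaper one would have been accepted earlier.

Two disjoint clusters are \emph{adjacent} if a blue edge joins them. A merge is \emph{linked} if its children are adjacent, and \emph{unlinked} otherwise. Let $L$ and $U$ be the total costs of the linked and the unlinked merges. As $H$ is connected, the merge $V$ is linked and
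\[
S=L+U.
\]

We use two kinds of offers. Both have forerunners in~\cite{BGLP}, where blue edges are sold within pieces of the red tree or as stars around a cheap center.

\begin{lemma}\label{lem:linked}
For each linked merge $X$, choose a blue edge $e_X$ between its children and give it price $c(X)$. This is a valid offer of value $L$.
\end{lemma}
\begin{proof}
Take a cycle of red and chosen edges through $e_X$, and let $Y\supseteq X$ be the smallest cluster containing it. The cycle has at least two edges between $Y_1$ and $Y_2$, and at most one chosen edge joins these sets. So one of the two is red, and it costs at least $c(Y)\ge c(X)$.
\end{proof}

Define the \emph{width} of a cluster by $w(C)=1$ for singletons, and
\[
w(X)=\begin{cases}
\max\{w(X_1),w(X_2)\}&\text{if $X$ is linked,}\\
w(X_1)+w(X_2)&\text{if $X$ is unlinked.}
\end{cases}
\]
This is the familiar recursion for the independence number of a cograph. By induction, each cluster $C$ contains an independent set of $H$ of size $w(C)$. In particular $w(C)\le\alpha$.

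\begin{lemma}\label{lem:list}
Let $\cP$ be a partition of $V$ into at least two clusters, and let $0\le p(C)\le r(C)$ for $C\in\cP$. List $\cP$ in any order in which $p$ is nondecreasing, and call a cluster \emph{stranded} if it is adjacent to no earlier one. Then there is a valid offer whose value is the sum of $p(C)$ over the clusters that are not stranded. The stranded clusters have total width at most $\alpha$.
\end{lemma}
\begin{proof}
For each cluster $C$ that is not stranded, offer at price $p(C)$ one blue edge $e_C$ from $C$ to an earlier cluster. These edges define a forest on $\cP$, rooted at the stranded clusters. Let $Y$ be the union of $C$ and its descendants in this forest. Each $D\in\cP$ inside $Y$ has $r(D)\ge p(D)\ge p(C)$, so all red edges leaving $Y$ cost at least $p(C)$. The only offered edge leaving $Y$ is $e_C$. Hence every cycle of red and offered edges through $e_C$ contains one of these red edges.

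Stranded clusters are pairwise nonadjacent, so a union of independent sets, one from each, is independent. This gives the last claim.
\end{proof}

\section{Inapproximability with Two Blue Cliques}\label{sec:hard}

If $\alpha=1$, every merge is linked, and Lemma~\ref{lem:linked} collects the whole surplus. The next case is already hard. As in~\cite{C11}, we reduce from vertex cover in graphs of bounded degree.

\begin{theorem}\label{thm:hard}
\StackMST{} is APX-hard even when $V$ is the union of two blue cliques and all red costs are in $\{1,2,3\}$.
\end{theorem}
\begin{proof}
Minimum vertex cover is APX-hard in cubic graphs~\cite{AK}. Let $\Gamma$ be a cubic graph with $\nu$ vertices and $m$ edges. We create $3m$ \emph{pairs}, each made of an upper and a lower vertex: a pair $\pi_e$ for each edge $e$ of $\Gamma$, and a pair $\pi_{v,e}$ for each end $v$ of $e$. The pairs $\pi_e$ form the \emph{central block}, and the three pairs $\pi_{v,e}$ with a given $v$ form the \emph{block of $v$}. The edges are as follows.
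\begin{itemize}
\item A red edge of cost $1$ joins the two vertices of each pair. Red edges of cost $2$ connect the pairs within each block, and red edges of cost $3$ connect the $\nu+1$ blocks.
\item The upper vertices form a blue clique, and so do the lower vertices.
\item For each end $v$ of each edge $e$, a blue \emph{cross edge} joins the upper vertex of $\pi_e$ to the lower vertex of $\pi_{v,e}$.
\end{itemize}
Let $R_i$ be the set of red edges of cost at most $i$. We show that vertex covers of size at most $t$ and revenues of at least $7m+\nu-2-t$ can be converted into each other in polynomial time.

\medskip\noindent($\Rightarrow$) For each edge $e$, choose an end $v$ in the cover, and give price $1$ to the three blue edges between $\pi_e$ and $\pi_{v,e}$. These $3m$ edges form a forest $F_1$. The graph $(V,F_1\cup R_1)$ has $2m$ components, and $(V,F_1\cup R_2)$ has $n_2\ge\nu+1-t$ components. Connect the former within each of the latter by $2m-n_2$ upper edges of price $2$. Then connect the latter by $n_2-1$ upper edges of price $3$. With all other prices infinite, Kruskal's algorithm accepts all these edges, and the revenue is $7m+n_2-3\ge7m+\nu-2-t$.

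\medskip\noindent($\Leftarrow$) Split a valid offer into sets $F_1,F_2,F_3$ with prices in $[0,1]$, $(1,2]$, and $(2,3]$. Let $G_1=(V,F_1\cup R_1)$ and $G_2=(V,F_1\cup F_2\cup R_2)$ have $n_1$ and $n_2$ components. By validity, $F_{i+1}$ remains a forest when the components of $G_i$ are contracted. So $|F_2|\le n_1-n_2$ and $|F_3|\le n_2-1$.

Suppose that $g$ components of $G_1$ contain a cross edge of $F_1$. Each other component has both upper and lower vertices, and hence contains at least two components of $(V,F_1)$. So $|F_1|\le6m-2n_1+g$, and the revenue is at most
\[
|F_1|+2|F_2|+3|F_3|\le6m+g+n_2-3.
\]
Let $A$ be the set of vertices of $\Gamma$ whose blocks are connected to the central block in $G_2$, and let $y$ be the number of edges of $\Gamma$ that $A$ does not cover. Then $n_2\le\nu+1-|A|$. Each of the $g$ components contains its own pair $\pi_e$ with $e$ covered by $A$, so $g\le m-y$. The revenue is thus at most $7m+\nu-2-(|A|+y)$. Adding to $A$ one end of each uncovered edge gives a cover of size at most $|A|+y$.

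\medskip
If $t^*$ is the size of a minimum cover, then $t^*\ge m/3$, and so $\OPT=7m+\nu-2-t^*\le8m\le24t^*$. A revenue of at least $(1-\varepsilon)\OPT$ therefore yields a cover of size at most $(1+24\varepsilon)t^*$.
\end{proof}

\section{The Best-Partition Algorithm}\label{sec:alg}

A uniform price does not benefit from a small independence number. If $H$ is complete and the red edges form a path with costs $1,\frac12,\dots,\frac1{n-1}$, then a uniform price earns at most $1$, while $\OPT\ge\ln n$. We therefore add a second parameter, which bounds the width.

For $\theta\ge1$ and $z\in(0,\infty]$, let $\cP(\theta,z)$ be the partition of $V$ into the maximal clusters $C$ with $w(C)\le\theta$ and $c(C)<z$. The \emph{Best-Partition} algorithm returns the best of the following offers, skipping partitions that have only one part.
\begin{itemize}
\item[(A)] The offer of Lemma~\ref{lem:linked}.
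\item[(B)] For $\cP(\theta,\infty)$ and a subfamily $\cD$, put $p=0$ on $\cD$ and $p=r$ elsewhere, list $\cD$ first, and apply Lemma~\ref{lem:list}. As $\cD$ we try both color classes of a spanning tree of the adjacency graph of the parts. If $H$ has a universal vertex $h$, we also try the family consisting of the part that contains $h$.
\item[(C)] For $\cP(\theta,z)$, put $p(C)=\min\{r(C),z\}$ and apply Lemma~\ref{lem:list}. The clusters with $r(C)\ge z$, which we call \emph{capped}, come last. We order them so that each is adjacent to an earlier cluster, unless it is first in the whole list. This is possible because $H$ is connected.
\end{itemize}
Giving one side of a bipartition price zero, as in (B), is a device from graph pricing~\cite{BB}.

It suffices to try $\theta\in\{1,\dots,|V|\}$, and $z$ equal to $\infty$ or a positive red cost. Indeed, rounding $\theta$ down and $z$ up to the nearest such values changes neither the partition nor the set of capped clusters, and lowers no $p(C)$. So the algorithm runs in polynomial time, and it does not need to know $\alpha$. We denote its revenue by $q$. By (A), we have $L\le q$.

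\begin{theorem}\label{thm:log}
Best-Partition satisfies $S\le(1+\lambda(\alpha))\,q$. If $H$ has a universal vertex, then $S\le(1+\frac12\lambda(\alpha))\,q$.
\end{theorem}
\begin{proof}
Let $\sigma(\theta)$ be the sum of $r(C)$ over the clusters $C\in\cP(\theta,\infty)$ that are children of unlinked merges. A cluster $C\ne V$ belongs to $\cP(\theta,\infty)$ exactly when $w(C)\le\theta<w(C^+)$. For an unlinked merge $X$, concavity gives
\[
\lambda(w(X_1))+\lambda(w(X_2))\le2\lambda(w(X)/2)=2\lambda(w(X))-2.
\]
Therefore
\begin{equation}\label{eq:avg}
\int_1^\alpha\sigma(\theta)\,d\lambda(\theta)
=\sum_{X\text{ unlinked}}c(X)\sum_{i=1,2}\bigl(\lambda(w(X))-\lambda(w(X_i))\bigr)\ge2U.
\end{equation}
In the offers (B), no cluster outside $\cD$ is stranded. The offers for the two color classes thus have total value at least $\sigma(\theta)$, so $\sigma(\theta)\le2q$. By \eqref{eq:avg}, $U\le\lambda(\alpha)q$.

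If $h$ is universal, every merge containing $h$ is linked. So the part containing $h$ does not contribute to $\sigma(\theta)$, and the third choice of $\cD$ gives $\sigma(\theta)\le q$. Hence $U\le\frac12\lambda(\alpha)q$. In both cases, adding $L\le q$ completes the proof.
\end{proof}

For large $\alpha$ the general bound is about $1.44\ln\alpha$. To bring the leading constant down to $1$, we use the offers (C) with a cap $z$ proportional to $\theta$. Only a few clusters of width comparable to $\theta$ can be stranded, and the cap keeps their total price small.

\begin{theorem}\label{thm:ln}
Best-Partition satisfies $S\le\bigl(\ln\alpha+2\ln(2+\ln\alpha)+5\bigr)\,q$.
\end{theorem}
\begin{proof}
Write $x_+=\max\{x,0\}$ and $\ln_+x=(\ln x)_+$. Put
\[
K=2+\ln\alpha,\qquad\beta=\frac{q}{K^2\alpha},\qquad\tau(C)=\beta w(C),\qquad u(C)=\max\{\tau(C),c(C)\}.
\]
We have $\tau(V)\le q/K^2$ and $0<c(V)\le L\le q$, so $u(V)\le q$.

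Let $\beta<z<u(V)$, and disregard the finitely many $z$ that equal some $\tau(C)$ or $c(C)$. Then $\cP(z/\beta,z)$ consists of the clusters $C\neq V$ with $u(C)<z<u(C^+)$. Call such a cluster \emph{counted} if it is capped or $z\le K\tau(C)$. Let $v(z)$ be the sum of $\min\{r(C),z\}$ over the counted clusters.

In offer (C), at most one capped cluster is stranded. Every other counted cluster that is stranded has $p(C)\le z\le K\beta w(C)$. By Lemma~\ref{lem:list}, these prices sum to at most $K\beta\alpha=q/K$. Hence $v(z)\le q+q/K+z$, and
\begin{equation}\label{eq:up}
I:=\int_\beta^{u(V)}v(z)\,\frac{dz}z\le\Bigl(1+\frac1K\Bigr)q\ln(K^2\alpha)+u(V).
\end{equation}

We now compute the contribution to $I$ of a cluster $C\ne V$. The range $z<r(C)$, in which $C$ is capped, contributes
\[
(r(C)-u(C))_+=(r(C)-\tau(C))_+-(c(C)-\tau(C))_+,
\]
where the equality uses $c(C)\le r(C)$. The range $z>r(C)$ contributes
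\[
r(C)\,\ln_+\frac{\min\{\tau(C^+),K\tau(C)\}}{\max\{\tau(C),r(C)\}}.
\]
Assign the term $-(c(C)-\tau(C))_+$ to $C$ itself, and the other two terms to $C^+$. Singletons and merges of cost $0$ receive $0$. Adding and subtracting the missing term of the root, we obtain
\begin{equation}\label{eq:sum}
I=(c(V)-\tau(V))_++\sum_{X:\,c(X)>0}c(X)\,\Phi(X).
\end{equation}
Here, with $x_i=\tau(X_i)/c(X)$ and $s=\tau(X)/c(X)$,
\[
\Phi(X)=-(1-s)_++\sum_{i=1,2}\left((1-x_i)_++\ln_+\frac{\min\{s,Kx_i\}}{\max\{x_i,1\}}\right).
\]
Assume $x_1\le x_2$. If $X$ is linked, then $s=x_2$, so $\Phi(X)\ge0$. If $X$ is unlinked, then $s=x_1+x_2$, and we claim that $\Phi(X)\ge1-1/K$. There are three cases.
\begin{itemize}
\item If $s\le1$, then $\Phi(X)=-(1-s)+(1-x_1)+(1-x_2)=1$.
\item Suppose $1<s\le Kx_1$. Let $f(x)=1-x$ for $x\le1$ and $f(x)=-\ln x$ for $x\ge1$. This function is convex, so
\[
\Phi(X)=f(x_1)+f(x_2)+2\ln s\ge2f(s/2)+2\ln s.
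\]
The right side is $2-s+2\ln s\ge1$ for $1\le s\le2$, and $2\ln2>1$ for $s\ge2$.
\item Suppose $s>1$ and $s>Kx_1$. With $y=\min\{x_1,1\}$, the summand for $i=1$ gives $\Phi(X)\ge1-y+\ln_+(Ky)$. This expression decreases on $(0,1/K]$ and increases on $[1/K,1]$, so it is at least $1-1/K$.
\end{itemize}

Combine the claim with \eqref{eq:up}, \eqref{eq:sum}, and $u(V)-(c(V)-\tau(V))_+=\tau(V)\le q/K^2$. We get
\[
\frac Uq\le\frac{K+1}{K-1}\ln(K^2\alpha)+\frac1{K(K-1)}
=\ln\alpha+2\ln K+\frac{2K-4+4\ln K+1/K}{K-1}.
\]
Since $\ln K\le K/e$ and $K\ge2$, we have $4\ln K+1/K\le2K$. So the last fraction is at most $4$, and adding $L\le q$ completes the proof.
\end{proof}

We turn to tightness. The star example of \cite[Proposition~4]{C11} can be planted on any independent set. We adapt it to sizes that are not powers of two.

\begin{theorem}\label{thm:lower}
If $H$ has no isolated vertices, then $\rho(H)\ge1+\frac12\lambda(\alpha)$.
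\end{theorem}
\begin{proof}
Let $A$ be an independent set of size $\alpha$, where $2^j\le\alpha<2^{j+1}$. Take a full binary tree with leaf set $A$, in which $2(\alpha-2^j)$ leaves have depth $j+1$ and the others have depth $j$. Identify each node with the set of leaves below it, and give a node of depth $d$ the mass $2^{-d}$. Mass is additive, and $A$ has mass $1$. The red edges are:
\begin{itemize}
\item a spanning tree of $V\setminus A$ with edges of cost $0$;
\item for each internal node of depth $d$, one edge of cost $2^{-d-1}$ between its two children;
\item one edge of cost $1$ between $A$ and $V\setminus A$.
\end{itemize}
They form a spanning tree of $V$. The masses of the internal nodes sum to the mass-weighted mean depth of the leaves, which is $j+(\alpha-2^j)/2^j=\lambda(\alpha)$. So the red tree costs $1+\frac12\lambda(\alpha)$. Each vertex of $A$ has a blue edge to $V\setminus A$, and hence $S=1+\frac12\lambda(\alpha)$.

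Consider a valid offer, and an edge $e$ in it of positive price. Then $p(e)\le1$, and $e$ joins some $v\in A$ to $V\setminus A$. Let $N_e$ be the component of $v$ formed by the red edges cheaper than $p(e)$. It is a node of the binary tree, and $p(e)$ is at most its mass. This is clear if $N_e=A$; otherwise the mass is the cost of the red edge between $N_e$ and its sibling.

No other offered edge has an end in $N_e$, since it would close a cycle through $e$ whose red edges are all cheaper than $p(e)$. Any two nodes are nested or disjoint, so the nodes $N_e$ are pairwise disjoint. Thus $\OPT\le1$.
\end{proof}

Theorems~\ref{thm:log}--\ref{thm:lower} and Lemma~\ref{lem:conn} prove \eqref{eq:main}. They also show that $\rho(H)=1+\frac12\lambda(\alpha)$ whenever $H$ has a universal vertex.

This formula can fail without a universal vertex. Let $H$ be the cycle $v_1v_2v_3v_4$, and take red edges $v_1v_3$, $v_2v_4$, $v_1v_2$ of costs $1,2,4$. Then $S=7$, while valid offers with one, two, and three edges have value at most $4$, $2+2$, and $1+1+2$. So $\rho(H)\ge7/4$, although $\alpha=2$.

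We can now identify the best networks of a given size, up to an additive constant.

\begin{corollary}
Let $n\ge2$ and $n-1\le m\le\binom n2$. The least value of $\rho(H)$ over connected simple graphs with $n$ vertices and at most $m$ edges is $\frac12\log_2(n^2/m)+O(1)$.
\end{corollary}
\begin{proof}
Tur\'an's theorem gives $\alpha\ge n^2/(2m+n)\ge n^2/(4m)$, and Theorem~\ref{thm:lower} gives the lower bound. For the upper bound, let $d=\lfloor m/(n-1)\rfloor$. Take one universal vertex, and split the other vertices into $\lceil(n-1)/d\rceil$ cliques of size at most $d$. This graph has at most $(n-1)d\le m$ edges and has $\alpha\le3n^2/m$. Now apply Theorem~\ref{thm:log}.
\end{proof}

Although prices that meet the upper bound in \eqref{eq:main} are easy to find, the surplus ratio itself is hard to estimate.

\begin{corollary}
It is NP-hard to approximate $\rho(H)$ within any constant factor.
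\end{corollary}
\begin{proof}
By \eqref{eq:main}, such an approximation would give a number between $\Omega(\alpha^\delta)$ and $\alpha$, for a constant $\delta>0$ and any graph without isolated vertices. This approximates the independence number of $n$-vertex graphs within $O(n^{1-\delta})$, which is NP-hard for every $\delta>0$~\cite{Z}.
\end{proof}

\section{Bounded Independence Number}\label{sec:fixed}

The four-cycle shows that, for $\alpha=2$, no comparison with the surplus can prove a ratio below $7/4$. The loss comes from a few expensive stranded clusters. By treating the most expensive merges exactly, we come arbitrarily close to the ratio $1+\frac12\lambda(\alpha)$ against $\OPT$, with no need for a universal vertex.

\begin{theorem}\label{thm:fixed}
For every integer $N\ge2$, \StackMST{} can be approximated within $1+\frac12(1+\alpha/N)\lambda(\alpha)$ in time $2^{O(N\log N)}$ times a polynomial in the input size. In particular, the ratio is at most $3/2+1/N$ when $\alpha\le2$.
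\end{theorem}
\begin{proof}
By Lemma~\ref{lem:conn}, assume that $H$ is connected. An instance with at most $N+1$ vertices can be solved exactly in the stated time: discard parallel blue edges, enumerate the blue forests, and give each edge its largest valid price. So assume $|V|>N+1$.

Call all but the last $N$ merges of Kruskal's algorithm \emph{early}. Let $Z$ be the set of red edges accepted in early merges, and let $t$ be their largest cost. Let $L_0$ and $U_0$ be the total costs of the early linked and early unlinked merges. The instance $G'=G/Z$ has $N+1$ vertices, and all its red edges cost at least $t$. We compute an optimal valid offer for $G'$, of value $\OPT'$, and add to it the edges $e_X$ of Lemma~\ref{lem:linked} for the early linked merges. The algorithm returns the better of this offer and the output of Best-Partition. Let $q'$ be its revenue.

We first check that the combined offer is valid in $G$. If an edge $e$ of the offer for $G'$ violated validity, contracting $Z$ would give a violation in $G'$, because the edges $e_X$ become loops. Now take a cycle through some $e_X$. If it stays in one component of $(V,Z)$, Lemma~\ref{lem:linked} applies. Otherwise its image in $G'$ contains a cycle. The offer for $G'$ is a forest, so this cycle has a red edge, of cost at least $t\ge c(X)$. Hence
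\begin{equation}\label{eq:a}
\OPT'+L_0\le q'.
\end{equation}

A blue spanning tree of $G'$ can be sold at price $t$ per edge, so $t\le q'/N$. Let $\sigma_0(\theta)$ be the part of the sum $\sigma(\theta)$, from the proof of Theorem~\ref{thm:log}, that comes from children of early merges. These children have $r(C)\le t$, and at most $\alpha$ of them are stranded in offer (C) with $z=\infty$. So $\sigma_0(\theta)\le q'+\alpha t$. Restricting \eqref{eq:avg} to early merges gives
\begin{equation}\label{eq:b}
U_0\le\tfrac12\lambda(\alpha)(1+\alpha/N)\,q'.
\end{equation}

By \eqref{eq:a} and \eqref{eq:b}, it remains to prove that $\OPT\le\OPT'+L_0+U_0$. Split an optimal valid offer for $G$ into the set $F_{>}$ of edges priced above $t$ and the set $F_{\le}$ of the others. Let $F'$ be a maximal subset of $F_{\le}$ that is a forest in $G'$.

We claim that $F_{>}\cup F'$ is a valid offer in $G'$, with the original prices on $F_{>}$ and price $t$ on $F'$. A violating cycle through $e\in F_{>}$ would lift to a violating cycle in $G$, since the edges of $Z$ are cheaper than $p(e)$. For the same reason $e$ is not a loop in $G'$. It follows that $F_{>}\cup F'$ is a forest in $G'$, so every cycle through an edge of $F'$ contains a red edge, of cost at least $t$. This proves the claim, and hence
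\[
p(F_{>})+t|F'|\le\OPT'.
\]
Next let $0<x\le t$. By validity, the edges of $F_{\le}$ priced at least $x$ and the edges of $Z$ cheaper than $x$ together form a forest. A forest in $F_{\le}\cup Z$ has at most $|F'|+|Z|$ edges, so
\[
|\{e\in F_{\le}:p(e)\ge x\}|\le|F'|+|\{e\in Z:c(e)\ge x\}|.
\]
Integrating over $x$ gives $p(F_{\le})\le t|F'|+L_0+U_0$. Adding the two bounds completes the proof.
\end{proof}

\section{Linear Programming Relaxation}\label{sec:lp}

We finish with the relaxation of~\cite{C11}. Red edges of cost $0$ are contracted first. Let $c_1<\dots<c_k$ be the remaining costs, let $c_0=0$, and let $R_i$ be the set of red edges of cost at most $c_i$. The linear program maximizes $\sum_{i,e}(c_i-c_{i-1})x_{i,e}$ subject to the following constraints.
\begin{itemize}
\item For each $e\in B$, we have $x_{1,e}\ge\dots\ge x_{k,e}\ge0$.
\item For each $i$ and any $t\ge1$ components of $(V,R_{i-1})$, the sum of $x_{i,e}$ over the blue edges joining two of these components is at most $t-1$.
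\item For each $i\ge2$, each $f\in B$, and each path $P$ in $(B\cup R_{i-1})-f$ between the ends of $f$, we have $x_{i,f}\le\sum_{e\in P\cap B}(1-x_{1,e})$.
\end{itemize}
Its optimum over $0/1$ vectors is $\OPT$ \cite[Proposition~1]{C11}. The proofs in~\cite{C11} place the worst integrality gap for $b$ blue edges between $\frac12\log_2b$ and $1+\ln b$. The same leading terms hold for each blue graph separately, with $\alpha$ in place of $b$.

\begin{proposition}
Let $H$ have no isolated vertices. The integrality gap on instances with blue graph $H$ is at least $\frac12\log_2\alpha$ and at most $\rho(H)$.
\end{proposition}
\begin{proof}
Let $\rk$ be the rank function of the graphic matroid. The proof of \cite[Proposition~3]{C11} shows that every feasible $x$ satisfies $\sum_ex_{i,e}\le\rk(R_{i-1}\cup B)-\rk(R_{i-1})$ for each $i$. The objective is thus at most
\[
\sum_{i=1}^k(c_i-c_{i-1})\bigl(\rk(R_{i-1}\cup B)-\rk(R_{i-1})\bigr).
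\]
The $i$th rank difference is the drop in the number of red edges of cost at least $c_i$ that are bought when the blue edges become free. So the sum equals $S$, which gives the upper bound.

For the lower bound, let $k=\lfloor\log_2\alpha\rfloor+1$, and apply the construction of Theorem~\ref{thm:lower} to an independent set $A$ of size $2^{k-1}$. Then $\OPT\le1$ and $c_i=2^{i-k}$, and $V\setminus A$ is contracted to one vertex $h$. We use the fractional point of~\cite{C11}. For one blue edge $e$ at each vertex of $A$, set $x_{1,e}=\frac12$ and $x_{i,e}=2^{1-i}$ for $i\ge2$. Set all other variables to $0$.

All blue edges end at $h$, and each component of the graph with edge set $R_{i-1}$, other than $\{h\}$, has $2^{i-1}$ vertices. So the second family of constraints holds. The third holds because each path $P$ in it contains a blue edge and no variable exceeds $\frac12$. Each index $i$ contributes $\frac12$ to the objective, whose value is therefore $k/2>\frac12\log_2\alpha$.
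\end{proof}

For large $\alpha$, the two sides of \eqref{eq:main} differ by a factor that tends to $2\ln2\approx1.39$. The lower side is attained for every $\alpha$. We do not know whether $\rho(H)=(\frac12+o(1))\log_2\alpha$ holds for all graphs without isolated vertices.

\end{document}
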